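\documentclass[aps,reprint,amsmath,amssymb]{revtex4-1}

\usepackage{amsthm,hyperref,float}
\usepackage{algorithm,algpseudocode}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\Ord}[1]{\mathcal{O}(#1)}
\newcommand{\tOrd}[1]{\tilde{\mathcal{O}}(#1)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{Quantum algorithm for Markov random field structure learning\\ below the Grover bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Markov random fields encode the dependencies among many variables in a graph, and recovering this graph from samples is a basic learning task. For $n$ binary variables with $r$-wise interactions, the fastest known quantum algorithms take time about $n^{(r+1)/2}=n^{1+0.5(r-1)}$, the cost of one Grover search per node. We give a quantum algorithm with run time $n^{1+0.499(r-1)}$, up to factors depending on the model parameters and on $\log n$. The exponent holds for every $r\geq2$ and is independent of the interaction strengths. The algorithm uses $\Ord{\log n}$ classical samples and needs no degree bound, only a bound on the total interaction at each node. It assumes quantum read access to classical tables, whose construction is included in the run time.
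\end{abstract}

\maketitle

\section{Introduction}

A Markov random field (MRF) describes a distribution by an undirected graph, in which each variable is independent of the rest once its neighbors are known. Such models are standard in statistical physics, vision and biology. Structure learning asks for the graph, given independent samples. It was first solved for trees \cite{chow}, and much later for pairwise models on all graphs of bounded degree \cite{bresler}. Hamilton, Koehler and Moitra \cite{hkm} and Klivans and Meka \cite{km} treated $r$-wise MRFs, in which an interaction involves at most $r$ of the $n$ variables. For fixed model parameters, both use $\Ord{\log n}$ samples and about $n^r$ time. The problem contains the learning of $(r-1)$-sparse parities with noise. Fast matrix multiplication helps for $k$-sparse parities, but the resulting exponents are at least $2k/3$ \cite{valiant,kkk}.

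Quantum algorithms were given for Ising models by Rebentrost \emph{et al.}\ \cite{rebentrost} and for $r$-wise MRFs of bounded degree in Refs.~\cite{zyr,zwl}. The last two both reach the exponent $(r+1)/2$. In particular, the main theorem of Zhao, Wan and Luo \cite{zwl} recovers the graph from $M$ samples in time about $2^LMn^{(r+1)/2}$, where $2^L$ and $M/\log n$ are doubly exponential in the degree. To our knowledge, no better exponent is known for general MRFs with classical samples. It is the cost of searching $n^{r-1}$ subsets for each of $n$ nodes, and unstructured search cannot be made faster \cite{bbbv}. Hashing methods for correlated vectors do exploit structure, but their saving in the exponent tends to zero with the correlation (see Ref.~\cite{alman}). Correlations in an MRF can be arbitrarily weak.

In this work, we recover the graph in time
\begin{equation}\label{eq:intro}
\left(\frac{e^{\gamma r}}{\alpha}\log\frac nw\right)^{\Ord{1}} n^{1+0.499(r-1)}
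\end{equation}
from $(e^{\gamma r}/\alpha)^{\Ord{1}}\log(n/w)$ samples. Here $\gamma$ bounds the total interaction at a node, $\alpha$ bounds the maximal interactions from below, and $w$ is the failure probability. The result covers every model treated in Ref.~\cite{zwl}. As in Ref.~\cite{km}, the degree may be unbounded and the dependence on $\gamma$ is singly exponential. We make one assumption beyond Ref.~\cite{zwl}: the quantum read access granted there for the samples also applies to classical tables that the algorithm computes.

The saving comes from testing $b$ subsets together in time about $b^{0.405}$, where Grover search needs $b^{0.5}$. The test involves a dense matrix of dimension $N$ close to $b$, so it is tied to the unitary synthesis problem. Rosenthal \cite{rosenthal} applies any such matrix in about $\sqrt N$ steps, which would save nothing. OpenAI \cite{openai} recently achieved $\operatorname{polylog}N$ steps by a feedback recursion, which Berry, Rawat, Simon and Low \cite{berry} made far more efficient. Their oracles have superpolynomially many addresses in $N$, and the evaluator of Ref.~\cite{berry} takes about $N^3$ time per address. Hence they do not directly give a polynomial saving here. We borrow the feedback recursion and the first-order terms of its encoders. We then give one phase to each of a constant number of blocks, correct the truncation exactly, and stop the recursion early. This yields about $N^{2/5}$ steps after $N^{44}$ preprocessing. We also use Valiant's amplification of correlations by sampled tensor powers \cite{valiant} and the transducers of Belovs, Jeffery and Yolcu \cite{bjy}.

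Section~\ref{sec:prelim} fixes the model and the quoted tools. Section~\ref{sec:classical} reduces structure learning to a search problem with a gap. Section~\ref{sec:quantum} solves that problem and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} discusses its limits.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Throughout, $n,r\geq2$, $0<w<1/2$, $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. For $x\in\{-1,1\}^n$, write $x_I=\prod_{j\in I}x_j$, and let $x^{\oplus j}$ be $x$ with coordinate $j$ flipped. The samples are $x^{(1)},\dots,x^{(M)}$, and $\widehat\E$ is the average over them. Put
\[
\chi_I=(x^{(m)}_I)_{m\in[M]},\qquad \langle y,y'\rangle=\frac1M\sum_{m=1}^My_my'_m .
\]
The family $\mathcal S_u$ consists of the subsets of $[n]\setminus\{u\}$ with at most $r-1$ elements, so $|\mathcal S_u|\leq n^{r-1}$.

The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\id$ is the identity, $X^*$ is the adjoint, and $\preceq$ is the semidefinite order. A contraction is a matrix of norm at most $1$. Constants in $\Ord{\cdot}$ are absolute. The notation $\tOrd{\cdot}$ hides a fixed polynomial in $M$, $r$, $\log(n/w)$ and $1/\rho$, where $\rho$ is the threshold in Eq.~(\ref{eq:rho}).

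\subsection{Markov random fields}

A binary $r$-wise MRF is a distribution
\[
p(x)\propto\exp\Big(\sum_{T\subseteq[n],\,1\leq|T|\leq r}\theta_Tx_T\Big),\qquad x\in\{-1,1\}^n .
\]
A hyperedge is a set $T$ with $\theta_T\neq0$. It is maximal if no other hyperedge contains it. Two nodes are adjacent in the underlying graph $G$ if they share a hyperedge, and $\mathcal N(u)$ is the set of neighbors of $u$.

\begin{defn}\label{def:model}
Let $0<\alpha\leq1\leq\gamma$. An MRF is $(\alpha,\gamma)$-identifiable if $\sum_{T\ni u}|\theta_T|\leq\gamma$ for all $u$, and $|\theta_T|\geq\alpha$ for all maximal hyperedges $T$ with $|T|\geq2$.
\end{defn}

In the canonical form of Ref.~\cite{hkm}, a binary clique potential is a single monomial. The $(\alpha,\beta)$-non-degenerate MRFs of degree $d$ in Refs.~\cite{hkm,zwl} therefore satisfy Definition~\ref{def:model} with $\min\{1,\alpha\}$ and $\gamma=\max\{1,\beta\sum_{l=1}^r\binom d{l-1}\}$. The parameters $r,\alpha,\gamma$ are given to the algorithm.

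The local field at $u$ is $h^u(x)=\sum_{I\in\mathcal S_u}\theta_{I\cup\{u\}}x_I$. It satisfies $|h^u|\leq\gamma$, and
\begin{equation}\label{eq:local}
\E[x_u\mid (x_j)_{j\neq u}]=\tanh h^u(x),\quad p(x^{\oplus j})\leq e^{2\gamma}p(x).
\end{equation}
Thus, conditioned on any other variables, a variable takes each value with probability at least $\delta:=\frac12e^{-2\gamma}$.

\subsection{Quantum subroutines and random matrices}

We quote two results.

\begin{lemma}[Amplitude amplification \cite{bhmt}]\label{lem:aa}
Let $\mathcal A$ be a unitary circuit with an output register and an accept bit. With $\Ord{\epsilon^{-1/2}\log(1/w)}$ uses of $\mathcal A$ and its inverse, one can either report failure or sample the output of $\mathcal A$ conditioned on acceptance. If $\mathcal A$ accepts with probability at least $\epsilon$, failure has probability at most $w$.
\end{lemma}

\begin{lemma}[Submatrices of Haar unitaries \cite{collins,cm,meckes}]\label{lem:haar}
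Fix $x,y,\epsilon>0$ with $x+y<1$. In a Haar random $N\times N$ unitary, a fixed submatrix with $xN+\Ord{1}$ rows and $yN+\Ord{1}$ columns has norm at most
\[
\sqrt{x(1-y)}+\sqrt{y(1-x)}+\epsilon ,
\]
except with probability $e^{-\Omega(N)}$ as $N\to\infty$.
\end{lemma}

The convergence of this norm is the case of two projections in Corollary~2.2 of Ref.~\cite{cm}, with the limiting law described in Ref.~\cite{collins}. The exponential tail is concentration of Lipschitz functions on the unitary group \cite[Ch.~5]{meckes}.

\section{Learning structure of MRFs via residual correlations}\label{sec:classical}

Our quantum search will not find the best subset. It will only find a weakly correlated subset when a much more correlated one exists. This section shows that such a search is enough. Set
\begin{equation}\label{eq:rho}
\rho=\frac{\alpha^2\delta^{2r}}{6\gamma},\qquad\tau=\rho^{1000}.
\end{equation}

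\subsection{Influence of a node and its lower bound}

For $F:\{-1,1\}^n\to[-1,1]$, define the influence $\iota(F,j)=\E|F(x)-F(x^{\oplus j})|$, where $x\sim p$. Its empirical version is $\hat\iota(F,j)$. The argument with a maximal monomial below follows Ref.~\cite{km}.

\begin{lemma}\label{lem:influence}
Let $F=\tanh h^u$ and $j\neq u$. Then $\iota(F,j)=0$ if $j\notin\mathcal N(u)$, and $\iota(F,j)\geq4\alpha\delta^{r-1}$ otherwise. Every function $F'$ satisfies
\[
|\iota(F',j)-\iota(F,j)|\leq\delta^{-1}\,\E|F-F'| .
\]
\end{lemma}

\begin{proof}
The first claim holds because $h^u$ depends only on neighbors of $u$. For $j\in\mathcal N(u)$, take a maximal hyperedge $T\supseteq\{u,j\}$ and put $T_0=T\setminus\{u,j\}$. We have
\[
h^u(x)-h^u(x^{\oplus j})=2x_j\sum_{T'\supseteq\{u,j\}}\theta_{T'}x_{T'\setminus\{u,j\}} .
\]
Fix the variables outside $T_0$. By maximality, the coefficient of $x_{T_0}$ in the restricted sum is $\theta_T$. So the sum has modulus at least $\alpha$ at some assignment of $T_0$, and this assignment has conditional probability at least $\delta^{r-2}$. On $[-\gamma,\gamma]$ we have $\tanh'\geq e^{-2\gamma}=2\delta$, which gives the lower bound. The last claim follows from the triangle inequality, Eq.~(\ref{eq:local}) and $1+e^{2\gamma}\leq1/\delta$.
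\end{proof}

\subsection{Greedy algorithm for MRF structure learning}

\begin{defn}[Gapped search]\label{def:search}
Given a node $u$ and $y\in[-1,1]^M$, a gapped search returns either a set $I\in\mathcal S_u$ with $|\langle y,\chi_I\rangle|\geq\tau$, or the symbol $\bot$. It errs if it returns $\bot$ although some $I\in\mathcal S_u$ has $|\langle y,\chi_I\rangle|\geq\rho$.
\end{defn}

Fix $u$. For a sparse vector $c=(c_I)_{I\in\mathcal S_u}$, let $h_c(x)=\sum_Ic_Ix_I$ and $F_c=\tanh h_c$. The residual and its correlations are
\[
(y_c)_m=\tfrac12\big(x^{(m)}_u-F_c(x^{(m)})\big),\qquad\hat v_c(I)=\langle y_c,\chi_I\rangle .
\]
Algorithm~\ref{alg:greedy} fits $c$ by forward and backward steps, in the manner of Refs.~\cite{zhaoyu,jalali}.

\begin{figure}[htbp]
\begin{algorithm}[H]
\caption{\textsc{GapNbhd}}\label{alg:greedy}
\begin{algorithmic}[1]
\Require The samples, a node $u$, and a gapped search.
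\State $c\gets0$
\Loop
\If{some $I$ has $c_I\hat v_c(I)<0$}
\State Choose this $I$. \Comment{backward step}
\Else
\State Get $I$ by a search on $(u,y_c)$. \Comment{forward step}
\State If the answer is $\bot$, leave the loop.
\EndIf
\State $c_I\gets c_I+\frac\tau2\operatorname{sgn}\hat v_c(I)$
\EndLoop
\Ensure All $j$ occurring in $h_c$ with $\hat\iota(F_c,j)>2\alpha\delta^{r-1}$.
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{theorem}\label{thm:greedy}
Algorithm~\ref{alg:greedy} makes at most $2/\tau^2$ updates, and takes time $\tOrd{1}$ outside its searches. Suppose it receives
\begin{equation}\label{eq:M}
M=\lceil C_0\,r\,\tau^{-6}\log(n/w)\rceil
\end{equation}
independent samples of an $(\alpha,\gamma)$-identifiable $r$-wise MRF, where $C_0$ is a large absolute constant. With probability at least $1-w/3$, the samples are such that for every $u$, every run in which no search errs outputs $\mathcal N(u)$.
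\end{theorem}

\begin{proof}
We first count the updates. Let
\[
\mathcal L(c)=\tfrac12\widehat\E[\ln(2\cosh h_c)-x_uh_c],\quad\Psi(c)=\mathcal L(c)+\tfrac\tau2\|c\|_1 .
\]
Then $\Psi\geq0$, $\Psi(0)=\frac12\ln2$, $\partial_I\mathcal L=-\hat v_c(I)$ and $\partial_I^2\mathcal L\leq\frac12$. A forward step changes $\Psi$ by at most $-\frac{\tau^2}2+\frac{\tau^2}{16}+\frac{\tau^2}4$. A backward step moves a nonzero multiple of $\tau/2$ toward zero, so it changes $\Psi$ by at most $\frac{\tau^2}{16}-\frac{\tau^2}4$. Both bounds equal $-\frac3{16}\tau^2$. Hence there are fewer than $2/\tau^2$ updates, and $\|c\|_1\leq1/\tau$ throughout. Outside the searches, only sets in the support of $c$ are inspected, which gives the time bound.

We now prove correctness. Let $v_c(I)=\frac12\E[(x_u-F_c)x_I]$. For each $u$, at most $(2n^{r-1}+1)^{2/\tau^2}$ vectors are sums of at most $2/\tau^2$ updates. By Hoeffding's inequality and a union bound, with probability at least $1-w/3$ all these vectors satisfy
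\[
|\hat v_c(I)-v_c(I)|\leq\tau^2,\qquad|\hat\iota(F_c,j)-\iota(F_c,j)|\leq\tau^2
\]
for all $u$, $I$ and $j$. Assume this event.

Let $c$ be the final vector, $c^u_I=\theta_{I\cup\{u\}}$ and $F=\tanh h^u$. At termination, $c_I\hat v_c(I)\geq0$ and $|\hat v_c(I)|<\rho$ for all $I$. Therefore
\[
\sum_I(c^u_I-c_I)v_c(I)\leq\gamma\rho+(\gamma+1/\tau)\tau^2\leq3\gamma\rho .
\]
By Eq.~(\ref{eq:local}), the left side equals $\frac12\E[(F-F_c)(h^u-h_c)]$. This is at least $\frac12\E(F-F_c)^2$, because $\tanh$ is increasing and $1$-Lipschitz. So $\E|F-F_c|\leq\sqrt{6\gamma\rho}=\alpha\delta^r$. Lemma~\ref{lem:influence} now gives
\[
|\hat\iota(F_c,j)-\iota(F,j)|\leq\alpha\delta^{r-1}+\tau^2\leq\tfrac32\alpha\delta^{r-1},
\]
and the threshold $2\alpha\delta^{r-1}$ separates neighbors from other nodes. Nodes absent from $h_c$ have $\hat\iota(F_c,j)=0$ and need not be tested.
\end{proof}

\section{Quantum algorithm for MRF structure learning via grouped search}\label{sec:quantum}

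We now implement the gapped search. We first represent a matrix by a network, whose cost controls the time of a quantum computation with it. We then build networks of cost well below $\sqrt N$, and use them to test a whole group of subsets at once. The lemmas of this section hold for arbitrary sample values and any $0<\rho\leq1/2$, with $\tau=\rho^{1000}$.

\subsection{Quantum data input}

\begin{defn}[Data input]\label{def:input}
The samples, and any table $\mathsf T$ written classically by the algorithm, can be read through
\[
\ket a\ket y\mapsto\ket a\ket{y\oplus\mathsf T_a}
\]
in time polynomial in the address and word lengths.
\end{defn}

This is quantum random access to classical memory (QRAM) \cite{glm}. Nothing is written in superposition. The run time counts quantum gates, memory reads and all classical work, including the computation of the tables. We describe the algorithms in exact arithmetic, and treat rounding in Sec.~\ref{sec:precision}.

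\subsection{Network representation of a matrix}

\begin{defn}[Network]\label{def:network}
A network is an acyclic circuit whose wires carry complex numbers. Each gate applies a matrix, and has between $0$ and $10^8$ incoming wires and between $0$ and $10^8$ outgoing wires. An internal wire joins two gates. Every other wire is an input entering a gate or an output leaving one.

Suppose the network computes the matrix $X$, and let $f_e(\xi)$ be the value on wire $e$ for input $\xi$. Reversing the wires and taking adjoints of the gates gives a network for $X^*$. Let $g_e(\zeta)$ be its value on $e$ for input $\zeta$. The network has cost $\Lambda$ if it comes with weights $\omega_e>0$ such that, for all $\xi$ and $\zeta$,
\[
\sum_e\omega_e|f_e(\xi)|^2\leq\Lambda\|\xi\|^2,\quad\sum_e\frac{|g_e(\zeta)|^2}{\omega_e}\leq\Lambda\|\zeta\|^2 .
\]
\end{defn}

A matrix is \emph{elementary} if, after permuting rows and columns, it is a direct sum of matrices that fit in one gate each.

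\begin{lemma}\label{lem:rules}
Let $X,Y$ have networks of costs $\Lambda_X,\Lambda_Y$, and let $x\geq\|X\|$ and $y\geq\|Y\|$ be positive. We can assemble networks with the following costs:
\begin{itemize}
\item[(a)] $\Lambda_X$ for $X^*$, and $\max\{\Lambda_X,\Lambda_Y\}$ for $X\oplus Y$;
\item[(b)] $x\Lambda_Y+y\Lambda_X$ for $XY$;
\item[(c)] $2\kappa$ for an elementary matrix of norm at most $\kappa>0$;
\item[(d)] $\Lambda_X+\Lambda_Y+2(x+y)$ for $X+Y$;
\item[(e)] $\Ord{\sqrt N\log2N}$ for any $N\times N$ contraction, using $\Ord{N^2}$ wires.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Reverse the network and invert its weights, or place the two networks side by side.

(b) Multiply the weights of $Y$ by $x$, divide those of $X$ by $y$, and join the networks. A joined wire keeps either one of its two weights. The part $X$ receives the forward input $Y\xi$, and the part $Y$ receives the backward input $X^*\zeta$. For unit $\xi,\zeta$, the two sums are at most $x\Lambda_Y+y^{-1}\Lambda_Xy^2$ and $x^{-1}\Lambda_Yx^2+y\Lambda_X$.

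(c) Use one gate per summand, with weight $\kappa$ on inputs and $1/\kappa$ on outputs.

(d) Copy the input into both networks and add their outputs. The values inside them are unchanged. Weight the new inputs and outputs as in (c), with $\kappa=x+y$.

(e) A binary tree writes a column of norm at most $1$ as a product of $\Ord{\log2N}$ elementary contractions, with $\Ord{N}$ wires. So the direct sum of the $N$ columns has cost $\Ord{\log2N}$. Follow it by the map that adds the $N$ resulting vectors. Up to a permutation, this map is a direct sum of rows $(1,\dots,1)$. It has norm $\sqrt N$ and, by the same trees, cost $\Ord{\sqrt N\log2N}$. Now apply (b).
\end{proof}

For matrices of norm $\Ord{1}$, the following rules hold up to an additive $\Ord{1}$. Adding or deleting zero rows and columns preserves the cost, and a constant scalar multiplies it by its modulus. For $k\leq10^8$, a column of $k$ blocks of cost $\Lambda$ has cost $\sqrt k\Lambda$, since it is their direct sum times an elementary copying map of norm $\sqrt k$. Likewise, a $k\times k$ array of such blocks has cost $k\Lambda$.

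\subsection{Quantum evaluation of a network}

The next proof turns a network into a transducer and runs it by the method of Ref.~\cite{bjy}.

\begin{lemma}\label{lem:evaluate}
A network for $X$ with $W$ wires and cost $\Lambda\geq1$ can be converted into a table with $\Ord{W}$ arithmetic operations. Given this table and a circuit preparing a unit vector $\xi$, we can estimate
\begin{equation}\label{eq:mu}
\mu=\xi^*X^*X(\id+X^*X)^{-1}\xi
\end{equation}
within $\epsilon$, with failure probability at most $w$. This takes $\Ord{\Lambda\epsilon^{-4}\log(1/w)}$ steps, each a preparation of $\xi$ or an operation of polylogarithmic time.
\end{lemma}

\begin{proof}
Rescale the gates so that each internal wire carries $\sqrt{\omega_e}f_e$. Its backward value becomes $g_e/\sqrt{\omega_e}$, so we may assume that internal weights are $1$.

For a matrix $K$, let $\mathsf R_K$ be the reflection that fixes the subspace $\{(f,Kf)\}$ and negates its orthogonal complement $\{(-K^*g,g)\}$. Thus
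\begin{equation}\label{eq:reflection}
\mathsf R_K(f-K^*g,\,Kf+g)=(f+K^*g,\,Kf-g).
\end{equation}
Take one basis vector for each \emph{port}, meaning a gate together with one of its wires. Let $\mathcal H$ be spanned by the ports of inputs and outputs, and $\mathcal H'$ by the other ports. The unitary $\mathsf S$ applies $\mathsf R_K$ at every gate $K$, and then swaps the two ports of every internal wire. The table lists these reflections, which have constant size, and the partner of each port. So $\mathsf S$ takes $\Ord{1}$ reads and polylogarithmic time.

Decompose $\psi=(\xi,0)\in\mathcal H$ orthogonally as
\[
\psi=(\xi',X\xi')+(-X^*\zeta,\zeta).
\]
Then $\xi'=(\id+X^*X)^{-1}\xi$ and $\|\xi'\|^2+\|\zeta\|^2\leq1$. In particular, $\psi^*\mathsf R_X\psi=2\xi^*\xi'-1=1-2\mu$.

Put amplitude $f_e(\xi')-g_e(\zeta)$ wherever a wire $e$ enters a gate, and $f_e(\xi')+g_e(\zeta)$ wherever it leaves one. This gives a vector $\psi\oplus\nu$ with $\|\nu\|^2\leq2\Lambda$. By Eq.~(\ref{eq:reflection}), the reflections change the sign of $g_e$ at every port. The swaps then restore the internal amplitudes. Hence
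\begin{equation}\label{eq:transducer}
\mathsf S(\psi\oplus\nu)=\mathsf R_X\psi\oplus\nu .
\end{equation}

Let $L=\lceil8\Lambda/\epsilon^2\rceil$. On $\mathcal H^{\oplus L}\oplus\mathcal H'$, apply $\mathsf S$ to the $t$-th copy of $\mathcal H$ and to $\mathcal H'$, for $t=1,\dots,L$. An index register labels the copies. By Eq.~(\ref{eq:transducer}), this unitary sends $L^{-1/2}(\psi,\dots,\psi,\nu)$ to $L^{-1/2}(\mathsf R_X\psi,\dots,\mathsf R_X\psi,\nu)$. Replacing $\nu$ by $0$ on both sides causes an error of at most $2\|\nu\|/\sqrt L\leq\epsilon$. A Hadamard test on $L^{-1/2}(\psi,\dots,\psi,0)$ therefore outputs $1$ with probability within $\epsilon/2$ of $\mu$. Average $\Ord{\epsilon^{-2}\log(1/w)}$ such tests.
\end{proof}

\subsection{Networks of cost below \texorpdfstring{$\sqrt N$}{sqrt N}}

Fix the constants
\[
J=150000,\qquad Q=7J,\qquad R=60 .
\]
Split $[N]$ into $Q$ \emph{blocks} whose sizes differ by at most one, and collect the blocks into seven \emph{parts} of $J$ blocks each.

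\begin{defn}
An $N\times N$ unitary is flat if its submatrices obey the following norm bounds: $0.7$ between two parts, $0.38$ between a part and a block in either order, and $2/\sqrt Q$ between two blocks. The row and column sets may overlap.
\end{defn}

The limits in Lemma~\ref{lem:haar} are, respectively, $2\sqrt6/7<0.7$, less than $0.379$, and $2\sqrt{(1-1/Q)/Q}$. So a Haar unitary is flat except with probability $e^{-\Omega(N)}$.

The following lemma expresses a flat unitary through smaller matrices. Its main term shrinks the dimension by $6/7$ and loses a factor $1.025$ in norm. This loss is smaller than $\sqrt{7/6}\approx1.080$, which is the source of the speedup.

\begin{lemma}\label{lem:reduce}
A flat $N\times N$ unitary has an exact decomposition
\begin{equation}\label{eq:decomposition}
U=\mathcal E'^*\Big(\bigoplus_{i,z}U_{i,z}\Big)\mathcal E-\frac17\bigoplus_{i=1}^7K_i-K',
\end{equation}
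computable with $\Ord{N^3}$ operations, in which:
\begin{itemize}
\item[(a)] There are $QR$ matrices $U_{i,z}$, each unitary of dimension $6N/7+\Ord{1}$. The formula defining each of them maps Haar unitaries to Haar unitaries.
\item[(b)] $K_i$ acts on part $i$, $\|K_i\|\leq0.048$, and $\|K'\|\leq10^{-8}$.
\item[(c)] $\|\mathcal E\|^2\leq1.025$ and $\|\mathcal E'\|^2\leq1.025$.
\item[(d)] Both $\mathcal E$ and $\mathcal E'$ have the form $\mathcal F_0+7^{-1/2}\mathcal F_1\bigoplus_{i,j}V_{ij}$. Here $\mathcal F_0,\mathcal F_1$ are elementary contractions. Each $V_{ij}$ is a column of $6J$ matrices with sides at most $\lceil N/Q\rceil$ and norms at most $2/(0.8556\sqrt Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a part $i$, list its coordinates last, and write $U=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$. Let $P_1,\dots,P_J$ project onto its blocks. Let $z$ range over the $JR$ unitaries
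\[
z=\sum_jz_jP_j,\qquad z_j=e^{2\pi\mathrm i(sj/J+t/R)},
\]
with $s\in[J]$ and $t\in[R]$. Averaging over $z$ gives
\[
\E_z\,zYz^*=\E_z\,z^*Yz=[Y]:=\sum_jP_jYP_j .
\]

\emph{Smaller unitaries.} As in Ref.~\cite{openai}, define
\begin{equation}\label{eq:feedback}
U_{i,z}=A+\sum_{l\geq1}B(zD)^{l-1}zC .
\end{equation}
For a vector $x$, put $x'=(\id-zD)^{-1}zCx$. Then $U(x,x')=(U_{i,z}x,z^*x')$, so $U_{i,z}$ preserves norms. For Haar $U$ we have $\|D\|<1$ almost surely, so Eq.~(\ref{eq:feedback}) is defined even without flatness. For unitary $V$, replacing $U$ by $(V\oplus\id)U$ replaces $U_{i,z}$ by $VU_{i,z}$. Thus the law of $U_{i,z}$ is left invariant, which proves (a).

\emph{Encoders.} Put
\[
\Gamma=[CC^*]=\id-[DD^*],\quad\Gamma'=[B^*B]=\id-[D^*D].
\]
By flatness, $[DD^*]$ and $[D^*D]$ have norms at most $0.38^2=0.1444$. Hence $\Gamma,\Gamma'\succeq0.8556\,\id$. Define the block rows
\[
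E_{i,z}=(\id,\;C^*z^*\Gamma^{-1}),\qquad E'_{i,z}=(\id,\;Bz\Gamma'^{-1}).
\]
Let $\mathcal E$ and $\mathcal E'$ be their stacks over all $i$ and $z$, in the original coordinates, multiplied by $(QR)^{-1/2}$. We have
\[
\E_zE_{i,z}^*E_{i,z}=\id\oplus\Gamma^{-1},\qquad\E_zE_{i,z}'^*E'_{i,z}=\id\oplus\Gamma'^{-1}.
\]
Averaging over the seven disjoint parts bounds both squared norms by $(6+1/0.8556)/7<1.025$. This is (c).

For (d), let $V_{ij}$ be $C^*\Gamma^{-1}$ restricted to block $j$ of part $i$. Split its rows along the $6J$ blocks outside part $i$, and use flatness to bound the pieces. The identity terms of the $E_{i,z}$ form $\mathcal F_0$, which makes $6JR$ copies of each coordinate and scales them by $(QR)^{-1/2}$. The other terms are $\sum_j\bar z_jV_{ij}P_j$. So we take
\[
\mathcal F_1:(x_{ij})_{i,j}\mapsto\Big((JR)^{-1/2}\sum_j\bar z_jx_{ij}\Big)_{i,z},
\]
which is a direct sum of $JR\times J$ isometries. For $\mathcal E'$, use $B\Gamma'^{-1}$ and $z_j$ instead.

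\emph{The identity.} Insert Eq.~(\ref{eq:feedback}) into $\E_zE_{i,z}'^*U_{i,z}E_{i,z}$, counting $A$ as the term $l=0$. The terms with $l\geq R$ contribute a matrix $K'_i$ of norm at most
\[
(1+0.8556^{-2})\,0.7^{59}/0.3<10^{-8}.
\]
Among the terms with $l<R$, averaging over $t$ leaves only $l=0$ in the upper left corner, $l=1$ in the off-diagonal corners, and $l=2$ in the lower right corner. The first three corners are
\[
A,\qquad B[CC^*]\Gamma^{-1}=B,\qquad\Gamma'^{-1}[B^*B]C=C .
\]
For the fourth, introduce the Hermitian matrices
\[
\Delta_z=zDD^*z^*-[DD^*],\quad\Delta'_z=z^*D^*Dz-[D^*D],
\]
which have mean zero. That corner equals
\[
\Gamma'^{-1}\E_z\big((\Gamma'-\Delta'_z)D(\Gamma-\Delta_z)\big)\Gamma^{-1}=D+K_i ,
\]
where $K_i=\Gamma'^{-1}\E_z(\Delta'_zD\Delta_z)\Gamma^{-1}$. Averaging over $i$ proves Eq.~(\ref{eq:decomposition}), with $K'=\frac17\sum_iK'_i$.

It remains to bound $K_i$. Since $\|D\|^2\leq0.49$,
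\begin{align*}
\E_z\Delta_z^2&=[(DD^*)^2]-[DD^*]^2\\
&\preceq0.49[DD^*]-[DD^*]^2\preceq0.05\,\id .
\end{align*}
The last step uses $x(0.49-x)<0.05$ on $[0,0.1444]$. The same bound holds for $\Delta'_z$. By the Cauchy--Schwarz inequality, $\|K_i\|\leq0.7\cdot0.05/0.8556^2<0.048$.
\end{proof}

\begin{lemma}\label{lem:network}
Given an $N\times N$ contraction $X$, a randomized classical algorithm constructs, with probability at least $1-w$, a network for $X$ of cost $N^{2/5}\operatorname{polylog}(N/w)$. Its run time and the number of wires are at most $N^{44}\operatorname{polylog}(N/w)$.
\end{lemma}

\begin{proof}
We first reduce contractions to Haar unitaries. Write a singular value decomposition as $X=V_1\cos\Theta\,V_2$, and put $W_\pm=V_1e^{\pm\mathrm i\Theta}V_2$. With a fresh Haar unitary $V$,
\begin{equation}\label{eq:split}
X=\tfrac12(W_+V^*+W_-V^*)\,V .
\end{equation}
Each of $W_+V^*$, $W_-V^*$ and $V$ is Haar distributed. If all three have cost $\Lambda$, then $X$ has cost $2\Lambda+\Ord{1}$.

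We treat these three unitaries recursively, with a budget of $s_0=\lceil\frac73\ln N\rceil$ levels. Let $N_0=C_1\log(N/w)$ for a large absolute constant $C_1$. A node holding a unitary $U$ of dimension $N'$ does the following.
\begin{itemize}
\item[1.] If no level remains or $N'\leq N_0$, use Lemma~\ref{lem:rules}(e).
\item[2.] Otherwise, abort if $U$ is not flat, and apply Lemma~\ref{lem:reduce} if it is. The $U_{i,z}$ become children.
\item[3.] Take each $K_i$, each of the $Q^2$ block pieces of $K'$, and each piece of the $V_{ij}$ in both encoders. Divide it by its norm bound in Lemma~\ref{lem:reduce}, pad it to a square, and split it by Eq.~(\ref{eq:split}) into three children.
\end{itemize}
A node thus has $QR$ children of dimension $6N'/7$, $21$ of dimension $N'/7$, and at most $9Q^2$ of dimension $N'/Q$. These dimensions hold up to an additive $\Ord{1}$. Its relative effect is as small as we wish when $C_1$ is large.

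We now bound the cost. Let $\Lambda_1,\Lambda_2,\Lambda_3$ bound the costs of the three kinds of children. Up to additive constants, each encoder has cost
\[
\frac{\sqrt{6J}}{\sqrt7}\cdot\frac{2}{0.8556\sqrt Q}\cdot2\Lambda_3\leq1.64\Lambda_3 .
\]
By Lemma~\ref{lem:rules}(b), the first term of Eq.~(\ref{eq:decomposition}) has cost $1.025\Lambda_1+2\sqrt{1.025}\cdot1.64\Lambda_3$. The other two terms have costs $\frac17\cdot0.048\cdot2\Lambda_2$ and $Q\cdot10^{-8}\cdot2\Lambda_3$. In total, $U$ has cost at most
\begin{equation}\label{eq:recurrence}
1.025\Lambda_1+0.014\Lambda_2+3.4\Lambda_3+\Ord{1} .
\end{equation}
The function $\varphi(q)=1.025(6/7)^q+0.014\cdot7^{-q}+3.4\,Q^{-q}$ satisfies
\begin{equation}\label{eq:numbers}
\varphi(1/2)<0.9576,\qquad\varphi(2/5)<0.984 .
\end{equation}
We claim that a node of dimension $N'$ with $s$ levels left has cost at most
\[
\Lambda_0\big(0.958^s\sqrt{N'}+N'^{2/5}\big),\qquad\Lambda_0=C_2\sqrt{N_0}\log2N,
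\]
for a large constant $C_2$. Lemma~\ref{lem:rules}(e) gives this for both kinds of leaves. Equations~(\ref{eq:recurrence}) and (\ref{eq:numbers}) give the induction step. The slack in Eq.~(\ref{eq:numbers}) absorbs the rounding of dimensions and the additive constant. Since $\frac73\ln(1/0.958)>\frac1{10}$, we have $0.958^{s_0}\sqrt N\leq N^{2/5}$, as required.

We next bound the run time. A node needs $N'^3$ operations and new wires, up to polylogarithmic factors. The cubes of the dimensions of its children sum to less than $4\cdot10^7N'^3$, because
\[
QR(6/7)^3+21/7^3+9/Q<3.97\cdot10^7 .
\]
As $\frac73\ln(4\cdot10^7)<41$, the cubes over the whole tree sum to $\Ord{N^3(4\cdot10^7)^{s_0}}=\Ord{N^{44}}$. This also bounds the number of nodes. Each weight is rescaled $\Ord{\log2N}$ times during assembly.

Finally, consider aborts. The matrix at a node arises from one of the Haar matrices in Eq.~(\ref{eq:split}) by repeated use of Eq.~(\ref{eq:feedback}). If we ignore the flatness checks along this chain, it is Haar distributed by Lemma~\ref{lem:reduce}(a). So the probability that a given node is reached and aborts is $e^{-\Omega(N_0)}$. A union bound completes the proof.
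\end{proof}

\subsection{Quantum test for a group of subsets}

The subsets in a group may be strongly correlated with each other, as happens at low temperature. The following test does not depend on these correlations. Here and in Lemma~\ref{lem:search}, $\tOrd{\cdot}$ also hides powers of $\log(1/\epsilon)$.

\begin{lemma}\label{lem:test}
Let $a_1,\dots,a_b\in\{-1,1\}^M$ with $b\leq n^{r-1}$. In classical time $\tOrd{b^{45}}$ we can build a table that, with probability at least $1-\epsilon$, has the following property. For every $y\in[-1,1]^M$, given by quantum access to its entries, a test running in time $\tOrd{b^{0.405}}$
\begin{itemize}
\item accepts with probability at least $1-\epsilon$ if $\max_i|\langle y,a_i\rangle|\geq\rho$;
\item accepts with probability at most $\epsilon$ if $\max_i|\langle y,a_i\rangle|<\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
We first widen the gap, following Ref.~\cite{valiant}. Let $k$ be the least integer for which $\sigma=\rho^{2k}$ satisfies $\sigma^{-999}\geq256b$. Then
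\[
\sigma^{-1}\leq\rho^{-2}(256b)^{1/999},\qquad\tau^k\leq\eta:=\tfrac1{16}\sqrt{\sigma/b}.
\]
Draw $N$ independent uniform tuples $t\in[M]^k$. Define $\phi(y)\in\mathbb R^N$, with one entry per draw, by $\phi(y)_t=N^{-1/2}y_{t_1}\cdots y_{t_k}$. The vectors $\phi_i=\phi(a_i)$ have norm $1$, and $\|\phi(y)\|\leq1$.

We claim that, with probability at least $1-\epsilon/2$,
\begin{equation}\label{eq:features}
|\phi_i^*\phi(y)-\langle y,a_i\rangle^k|\leq\eta\quad\text{for all $i$ and $y$},
\end{equation}
for a suitable
\[
N=\Ord{\eta^{-2}(Mk+\log(b/\epsilon))}=\tOrd{b^{1+1/999}}
\]
with $N\geq b$. To see this, allow a different vector $y$ in each of the $k$ factors. The difference in Eq.~(\ref{eq:features}) is then multilinear, so its modulus is largest at one of $2^{Mk}$ sign assignments. Hoeffding's inequality and a union bound prove the claim.

Let $\Phi$ have columns $\phi_1,\dots,\phi_b$, and set
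\[
H=\Phi\Phi^*,\qquad X=(\id+\Phi^*\Phi)^{-1/2}\Phi^* .
\]
Then $X^*X=H(\id+H)^{-1}$, so $X$ is a contraction. Pad it with zeros to a $2N\times2N$ matrix. Apply Lemma~\ref{lem:network} with failure probability $\epsilon/2$, and store the tuples and the table of Lemma~\ref{lem:evaluate}. This takes time $\tOrd{N^{44}}\leq\tOrd{b^{45}}$.

Given $y$, prepare a uniform superposition over the draws. Rotate a flag qubit so that its amplitude on $\ket0$ is $y_{t_1}\cdots y_{t_k}$, and uncompute the entries read. In time $\tOrd{1}$, this prepares a unit vector $\xi\in\mathbb R^{2N}$ whose first half is $\phi(y)$. Equation~(\ref{eq:mu}) becomes
\[
\mu=\phi(y)^*H(\id+2H)^{-1}\phi(y).
\]
If all $|\langle y,a_i\rangle|<\tau$, then Eq.~(\ref{eq:features}) gives
\[
\mu\leq\phi(y)^*H\phi(y)\leq b(2\eta)^2=\sigma/64 .
\]
Suppose instead that $|\langle y,a_i\rangle|\geq\rho$ for some $i$. The map $H\mapsto H(\id+2H)^{-1}=\frac12\big(\id-(\id+2H)^{-1}\big)$ preserves the semidefinite order, and $H\succeq\phi_i\phi_i^*$. Hence
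\[
\mu\geq\tfrac13|\phi_i^*\phi(y)|^2\geq\tfrac13\big(\tfrac{15}{16}\big)^2\sigma>\sigma/4 .
\]
The test estimates $\mu$ within $\sigma/10$ by Lemma~\ref{lem:evaluate}, and accepts if the estimate exceeds $\sigma/8$. Its time is
\[
\tOrd{N^{2/5}\sigma^{-4}}=\tOrd{b^{0.4+4.4/999}}\leq\tOrd{b^{0.405}}.\qedhere
\]
\end{proof}

\subsection{Subset finding by amplitude amplification}

The tables depend only on the samples. They are built once and shared by all nodes and all greedy steps.

\begin{lemma}\label{lem:search}
Let $1\leq b\leq n^{r-1}$ be an integer. There is a classical preprocessing of the samples that takes time $\tOrd{nb^{45}}$ and succeeds with probability at least $1-\epsilon$. If it succeeds, a gapped search on any $(u,y)$ takes time
\[
\tOrd{n^{(r-1)/2}b^{-0.095}+b}
\]
and errs with probability at most $\epsilon$.
\end{lemma}

\begin{proof}
Let $a\geq0$ be the least integer with $n^a\geq b$. Then $a\leq r-1$, and $g=\lceil n^a/b\rceil$ is at most $\min\{n,2n^a/b\}$.

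The groups searched for a node must avoid that node. To arrange this, let $\mathcal P$ consist of the first $r\lceil\log n\rceil$ primes. For each $q\in\mathcal P$ and each residue class modulo $q$ that meets $[n]$, list the subsets of $[n]$ of size at most $a$ that avoid this class. A list has at most $n^a$ members. Pad it with copies of the empty set, and split it into $g$ groups of size $b$. For each group, apply Lemma~\ref{lem:test} to the vectors $\chi_{I'}$ of its members, with an error parameter $\epsilon'$ chosen below. There are $\tOrd{n}$ groups in all, which gives the preprocessing time.

Given $(u,y)$, a \emph{candidate} consists of a prime $q\in\mathcal P$, a group from the list for the class of $u$ modulo $q$, and a string in $[n]^{r-1-a}$. Let $I''$ be the set of letters of the string other than $u$. The candidate represents the symmetric differences $I'\triangle I''$, with $I'$ in the group. All of them lie in $\mathcal S_u$. The number of candidates is
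\[
Z=|\mathcal P|\,g\,n^{r-1-a}=\tOrd{n^{r-1}/b}.
\]

Every $I\in\mathcal S_u$ is represented. Indeed, split $I$ into disjoint sets $I'$ and $I''$ of sizes at most $a$ and $r-1-a$. The positive integer $\prod_{j\in I'}|j-u|$ is less than $n^r$, so some $q\in\mathcal P$ does not divide it. Then $I'$ avoids the class of $u$ modulo $q$.

Let $\circ$ be the entrywise product. Since $\langle y,\chi_{I'\triangle I''}\rangle=\langle y\circ\chi_{I''},\chi_{I'}\rangle$, we can test a candidate by applying Lemma~\ref{lem:test} to $y\circ\chi_{I''}$. Each entry of this vector takes $\Ord{r}$ reads. Let $\mathcal A$ prepare a uniform superposition of candidates and run this test, with measurements deferred. Apply Lemma~\ref{lem:aa} with threshold $1/(2Z)$ and failure probability $\epsilon/2$. If it returns a candidate, check its $b$ sets classically, and output one whose correlation has modulus at least $\tau$. In every other case output $\bot$.

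Choose $\epsilon'$ as $\epsilon$ divided by the sum of $4Z$ and the number of groups. Then all tables are correct with probability at least $1-\epsilon$. Suppose they are, and that some $I\in\mathcal S_u$ has $|\langle y,\chi_I\rangle|\geq\rho$. Then $\mathcal A$ accepts with probability at least $1/(2Z)$. Conditioned on acceptance, the probability that the classical check finds nothing is at most $2Z\epsilon'\leq\epsilon/2$. So the search errs with probability at most $\epsilon$. Its time is $\tOrd{\sqrt Z\,b^{0.405}+b}$.
\end{proof}

\subsection{Finite precision}\label{sec:precision}

Words of length $\tOrd{1}$ suffice for all the above. In Lemma~\ref{lem:network}, Haar sampling and singular value decompositions can be carried out to backward error $\epsilon$ in cubic time, up to a factor $\operatorname{polylog}(N/\epsilon)$. The computed $W_\pm$ are then close to exact unitaries whose average is close to the target. These unitaries are fixed before $V$ is drawn, so the Haar argument applies to them. No continuity of singular vectors is needed.

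All formulas of Lemma~\ref{lem:reduce} have absolute Lipschitz constants near flat unitaries. Errors therefore grow by at most a constant factor on each of $\Ord{\log2N}$ levels, and each subnetwork computes its target within $N^{\Ord{1}}\epsilon$. Lemma~\ref{lem:rules} uses only norm bounds, so it applies to the rounded network itself. The flatness thresholds and Eq.~(\ref{eq:numbers}) have room for these errors.

The quantity $\mu$ is Lipschitz in $X$, and errors in quantum gates add. It is thus enough to take $\epsilon$ inverse polynomial in the run time and $1/w$. Finally, the inequalities in Theorem~\ref{thm:greedy} remain valid when residuals, correlations and influences are computed within $\tau^3$.

\subsection{Main results}

Algorithm~\ref{alg:quantum} combines the greedy algorithm with the quantum search.

\begin{figure}[htbp]
\begin{algorithm}[H]
\caption{\textsc{GroupedMrfGraph}}\label{alg:quantum}
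\begin{algorithmic}[1]
\Require The samples, $r,\alpha,\gamma,w$, and a group size $b$.
\State Preprocess by Lemma~\ref{lem:search}, with $\epsilon=w\tau^2/(9n)$.
\For{$u\in[n]$}
\State Run Algorithm~\ref{alg:greedy}, searching by Lemma~\ref{lem:search}.
\EndFor
\Ensure The graph joining each $u$ to the nodes found for it.
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{theorem}\label{thm:main}
Consider an $(\alpha,\gamma)$-identifiable $r$-wise binary MRF on $n$ variables. Suppose we have
\[
M=(e^{\gamma r}/\alpha)^{\Ord{1}}\log(n/w)
\]
independent samples, as in Eq.~(\ref{eq:M}), and the access of Definition~\ref{def:input}. For every integer $1\leq b\leq n^{r-1}$, Algorithm~\ref{alg:quantum} outputs the underlying graph with probability at least $1-w$. Its tables have total size $\tOrd{nb^{45}}$, and its run time is
\begin{equation}\label{eq:tradeoff}
\tOrd{nb^{45}+n^{(r+1)/2}b^{-0.095}}.
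\end{equation}
For $b=\lceil n^{(r-1)/95}\rceil$, the run time is at most
\[
\left(\frac{e^{\gamma r}}{\alpha}\log\frac nw\right)^{\Ord{1}}n^{1+0.499(r-1)} .
\]
\end{theorem}

\begin{proof}
We first bound the failure probability. The samples violate the conclusion of Theorem~\ref{thm:greedy} with probability at most $w/3$. The preprocessing fails with probability at most $\epsilon\leq w/3$. If it succeeds, it is valid for all $y$ at once, so the adaptive choice of residuals does no harm. There are at most $3n/\tau^2$ searches, and some search errs with probability at most $3n\epsilon/\tau^2=w/3$. Outside these three events, every neighborhood is recovered.

Adding the preprocessing time to the time of the searches gives Eq.~(\ref{eq:tradeoff}). For the stated $b$, the exponents of $n$ in its two terms are
\[
1+\tfrac{45}{95}(r-1)\quad\text{and}\quad1+\big(\tfrac12-\tfrac{0.095}{95}\big)(r-1).
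\]
Both are at most $1+0.499(r-1)$. Since $\alpha\leq1\leq\gamma$, Eq.~(\ref{eq:rho}) shows that $r$, $1/\rho$ and $1/\tau$ are all $(e^{\gamma r}/\alpha)^{\Ord{1}}$. This bounds $M$ and the hidden factors.
\end{proof}

The same search improves on the Grover bound $n^{k/2}$ for sparse parities, at every constant noise rate below $1/2$.

\begin{corollary}
Let $k\geq3$, and let $I\subseteq[n-1]$ be unknown with $|I|\leq k$. Suppose we receive classical examples $(x,e\,x_I)$, where $x\in\{-1,1\}^{n-1}$ is uniform and $e$ is an independent sign with mean at least $2\rho>0$. With the access of Definition~\ref{def:input}, we can find $I$ with probability at least $1-w$ in time
\[
\big(k\rho^{-1}\log(n/w)\big)^{\Ord{1}}\,n^{1+0.499(k-2)} .
\]
\end{corollary}

\begin{proof}
Take $\Ord{k\tau^{-2}\log(n/w)}$ examples, and regard the label as variable $n$. By Hoeffding's inequality, with probability at least $1-w/2$ the label vector $y$ has correlation at least $\rho$ with $\chi_I$, and correlation of modulus less than $\tau$ with every other parity of at most $k$ variables in $[n-1]$. Apply Lemma~\ref{lem:search} once, with $r=k+1$, $u=n$, $\epsilon=w/4$ and $b=\lceil n^{(k-2)/95}\rceil$.
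\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

We have shown that $(r+1)/2$ is not the optimal quantum exponent for learning the graph of an $r$-wise MRF from classical samples with QRAM. For fixed model parameters, Theorem~\ref{thm:main} is faster than Refs.~\cite{zyr,zwl} by a factor $n^{(r-1)/1000}$, up to logarithms. For Ising models the exponent is $1.499$, and for $r>501$ it is below $r/2$. By Eq.~(\ref{eq:tradeoff}), tables of size about $n^{1+\epsilon}$ already save a factor $n^{\epsilon/474}$, for any small $\epsilon>0$.

The improvement is asymptotic. The constants in the network construction and the degree of the polynomial in Eq.~(\ref{eq:intro}) are very large, and the algorithm is not practical. We have not optimized the number $0.499$, which is limited mainly by the exponent $44$ in Lemma~\ref{lem:network}. It remains open how far that exponent can be lowered, and whether a similar saving is possible with quantum access to the samples alone.

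\begin{thebibliography}{99}
\bibitem{chow} C. Chow and C. Liu, Approximating discrete probability distributions with dependence trees, IEEE Trans. Inf. Theory \textbf{14}, 462 (1968).
\bibitem{bresler} G. Bresler, Efficiently learning Ising models on arbitrary graphs, STOC (2015).
\bibitem{hkm} L. Hamilton, F. Koehler, and A. Moitra, Information theoretic properties of Markov random fields, and their algorithmic applications, NeurIPS (2017), arXiv:1705.11107.
\bibitem{km} A. Klivans and R. Meka, Learning graphical models using multiplicative weights, FOCS (2017), arXiv:1706.06274.
\bibitem{valiant} G. Valiant, Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem, J. ACM \textbf{62}, 13 (2015).
\bibitem{kkk} M. Karppa, P. Kaski, and J. Kohonen, A faster subquadratic algorithm for finding outlier correlations, SODA (2016), arXiv:1510.03895.
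\bibitem{rebentrost} P. Rebentrost, Y. Hamoudi, M. Ray, X. Wang, S. Yang, and M. Santha, Quantum algorithms for hedging and the learning of Ising models, Phys. Rev. A \textbf{103}, 012418 (2021).
\bibitem{zyr} L. Zhao, S. Yang, and P. Rebentrost, Quantum algorithm for structure learning of Markov random fields, arXiv:2109.01014 (2021).
\bibitem{zwl} L. Zhao, L.-C. Wan, and M.-X. Luo, Quantum algorithm for Markov random fields structure learning by information theoretic properties, arXiv:2208.11382 (2022).
\bibitem{bbbv} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. \textbf{26}, 1510 (1997).
\bibitem{alman} J. Alman and H. Zhang, Generalizations of matrix multiplication can solve the light bulb problem, FOCS (2023), arXiv:2311.01630.
\bibitem{rosenthal} G. Rosenthal, Query and depth upper bounds for quantum unitaries via Grover search, Quantum \textbf{10}, 2144 (2026), arXiv:2111.07992.
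\bibitem{openai} OpenAI, Polynomial-time unitary synthesis from a Boolean oracle, preprint (October 2026), \url{https://github.com/openai/math}.
\bibitem{berry} D. W. Berry, A. S. Rawat, S. Simon, and G. H. Low, Linear-query unitary synthesis with a classically computable Boolean oracle, arXiv:2612.20543 (2026).
\bibitem{bjy} A. Belovs, S. Jeffery, and D. Yolcu, Taming quantum time complexity, Quantum \textbf{8}, 1444 (2024).
\bibitem{bhmt} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. \textbf{305}, 53 (2002).
\bibitem{collins} B. Collins, Product of random projections, Jacobi ensembles and universality problems arising from free probability, Probab. Theory Relat. Fields \textbf{133}, 315 (2005).
\bibitem{cm} B. Collins and C. Male, The strong asymptotic freeness of Haar and deterministic matrices, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{47}, 147 (2014), arXiv:1105.4345.
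\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press, 2019).
\bibitem{zhaoyu} P. Zhao and B. Yu, Stagewise Lasso, J. Mach. Learn. Res. \textbf{8}, 2701 (2007).
\bibitem{jalali} A. Jalali, C. Johnson, and P. Ravikumar, On learning discrete graphical models using greedy methods, NeurIPS (2011).
\bibitem{glm} V. Giovannetti, S. Lloyd, and L. Maccone, Quantum random access memory, Phys. Rev. Lett. \textbf{100}, 160501 (2008).
\end{thebibliography}

\end{document}
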